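# A Sharp Adaptation Frontier for Heavy-Tailed Bandits with a Divisible Stake

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner that does not know the moment bound of its rewards loses both the minimax rate and logarithmic regret. We show that much of this loss comes from staking everything on one arm. Let the learner divide its stake into $N$ equal units and observe only the total return. We determine the tradeoff between worst-case and fixed-instance regret as a function of $N$.

Our policy has one design parameter $n$. If the rewards have $p$th absolute moments at most $u$, both unknown, its worst-case regret is of order

$$u^{1/p}\,T\,n^{-(p-1)/p}$$

plus explicit exploration terms. On a fixed instance, an arm with gap $\Delta$ costs order $\Delta n/N+\Psi(n)$, where $\Psi$ is a weighted sum of expected sample maxima of the *best* arm. A lower bound matches this up to constants whenever the best arm is independent of the others and has a regular density.

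The case $N=1$ is the known frontier, with its slowly varying factor removed. For $N=\infty$, one policy is minimax up to $\log^2T$ for every $p\in(1,2]$ and every $u$. Its regret is $O(\log^2T)$ when the best arm is bounded and $O(\log^{5/2}T)$ when it is Gaussian. No policy with a polynomially sublinear worst-case bound at all scales can improve either exponent.

## 1 Introduction

In a heavy-tailed bandit, the only condition on the rewards of the $K$ arms is

$$\mathbb E|X_i|^p\le u,\qquad p\in(1,2],\quad u>0. \tag{1}$$

Put $\gamma=(p-1)/p$. A learner that is given $p$ and $u$ can have regret of order $u^{1/p}K^\gamma T^{1/p}$ in the worst case and $\log T$ on each fixed instance (Bubeck et al., 2013; Wei and Srivastava, 2021).

Genalti and Metelli (2025a) asked what survives when neither parameter is given. Dewasurendra (2026) and Genalti and Metelli (2026) answered with a frontier. A worst-case bound $u^{1/p}Tn^{-\gamma}$ that holds for every $u$ costs about $n$ pulls of every bad arm on every instance. Under finite variance, the best worst-case rate becomes $T^{2/3}$.

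The reason is that a bad-looking arm may hide a jackpot of probability $1/n$. Excluding it takes $n$ exposures, and each exposure is charged a full gap. Yet in investment, a standard motivation for the model, a stake can be divided. A small holding is exposed to the same rare events as a large one. If only the total return is reported, however, its jackpots must be seen through the noise of the main holding. How much of the frontier then remains?

Let the stake consist of $N$ units, and let $M(m)$ be the expected largest absolute value among $m$ rewards of the best arm. Up to constants, the frontier is

$$\boxed{\begin{array}{c}\text{worst case: } u^{1/p}\,T\,n^{-\gamma},\\[4pt] \text{fixed instance: } \displaystyle\sum_{i:\Delta_i>0}\Big\{\frac{\Delta_i n}{N}+\Psi(n)\Big\},\end{array}} \tag{2}$$

where

$$\Psi(n)=\sum_{k=0}^{J}(J-k+1)\,M(2^k),\qquad J=\lfloor\log_2n\rfloor. \tag{3}$$

The first fixed-instance term is the price of indivisibility. The second is the price of seeing through noise. It depends neither on the gaps nor on the tails of the arms being explored, and it is polylogarithmic when the best arm is light-tailed.

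**Algorithmic idea.** Exploration is made small instead of rare. At its $t$th probe, a doubtful arm receives a share proportional to the record reward of the leading arm divided by $t$. A reward of order $t$ in the doubtful arm then pushes the total beyond that record and raises an alarm. Since a mean is a sum of tail probabilities, a silent sequence of probes bounds the mean that can still be hidden. Arms that fail this audit have their shares doubled until they prove worse than the leader or can be pulled outright.

Table 1: Dependence on $T$. Logarithms are omitted in the worst-case column. PF means that neither $p$ nor $u$ is used.

| Method | PF | Stake | Worst case | Gaussian instance |
|---|---|---|---|---|
| Robust UCB | no | whole | $T^{1/p}$ | $\log T$ |
| ForceMoM, AdaR-ETC | yes | whole | $T^{1-2\gamma/3}$ | $T^{2/3}$ |
| SplitProbe | yes | divisible | $T^{1/p}$ | $\log^{5/2}T$ (optimal) |

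**Contributions.**

- We give one parameter-free policy that attains (2) under (1) alone. The arms may be dependent.
- We prove a lower bound that matches it, up to constants, on each regular instance. For $N=1$ and $n=T^\rho$ with $\rho<2/3$, this also removes the slow factor left open by Dewasurendra (2026).
- With a divisible stake, the policy is near-minimax for all $(p,u)$ and has polylogarithmic regret whenever the best arm is light-tailed. A power tail in the best arm keeps the regret polynomial, and we determine the exponent.

## 2 Setting and Adaptation Criteria

Let $T\ge K\ge2$. Reward vectors $X_1,X_2,\dots\in\mathbb R^K$ are i.i.d. with law $\nu$. Their coordinates may be dependent. In statements about one draw, $X_i$ denotes its $i$th coordinate. Write $\mu_i=\mathbb EX_i$, $\mu_*=\max_i\mu_i$, and $\Delta_i=\mu_*-\mu_i$.

At round $t$ the policy chooses a probability vector $W_t$ whose entries are multiples of $1/N$. It observes only $Y_t=\langle W_t,X_t\rangle$. Its regret is

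$$R_T(\nu)=\mathbb E\sum_{t=1}^T\langle W_t,\Delta\rangle .$$

The usual bandit is $N=1$, and $N=\infty$ allows the whole simplex. The number $N$ may depend on $T$. The policy knows $K$, $N$ and $T$.

Let $\mathcal H_{p,u}$ be the set of laws satisfying (1) for all $i$. As in Hadiji and Stoltz (2023) and Genalti and Metelli (2025b), a policy has the *moment-free bound* $\Phi_p$ if

$$\sup_{\nu\in\mathcal H_{p,u}}R_T(\nu)\le u^{1/p}\Phi_p(T)\quad\text{for every }u\text{ and }T. \tag{4}$$

Fixed-instance statements hold as $T\to\infty$ with $\nu$ fixed. To allow several optimal arms, define

$$M(m)=\mathbb E\max_{t\le m}\max_{i:\Delta_i=0}|X_{t,i}|,$$

and define $\Psi$ by (3). The function $M$ is nondecreasing and subadditive. Hence

$$\Psi(2n)\le4\Psi(n),\qquad \Psi(n)\ge M(1)J^2/2. \tag{5}$$

The following condition is used only in the lower bound. For $\kappa\in(0,1]$, an instance is *$\kappa$-regular* if it has a unique optimal arm, that arm is independent of the vector of the other arms, and it has a density $\varphi$ such that, for all large $m$,

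$$\varphi\ge\frac1{mM(m)}\quad\text{on some interval of length }\kappa M(m). \tag{6}$$

A bounded law satisfies (6) if its density is bounded below on some interval. So do the Gaussian, exponential, Pareto and Student laws, with $\kappa$ small and an interval starting at the mode.

Throughout, $\sigma=u^{1/p}$ and $\varepsilon_m=\sigma m^{-\gamma}$. The letter $C$ denotes universal constants. The reward of any fixed allocation has $L^p$ norm at most $\sigma$, and every gap is at most $2\sigma$.

## 3 A Parameter-Free Probing Policy

Fix $n\in[1,T/K]$. Let $L$ be the least odd integer that is at least $32\log T$, and let $h=\lceil L^{1/4}\rceil$. Write $\lceil w\rceil_N=\lceil Nw\rceil/N$, with $\lceil w\rceil_\infty=w$. Given a *pivot* arm $a$ and another arm $i$, the *split* $w$ is the allocation $(1-w)e_a+we_i$.

SplitProbe uses two tests, always on fresh rounds.

**Comparison $(a,i,w,m)$.** Alternate between arm $a$ and the split $w$ to obtain $101m$ reward pairs $(V_k,V_k')$. Vote *stop* if

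$$\sum_{k\le m}(V_k-V_k')>\Big(\sum_{k>m}\big(V_k^2+V_k'^2\big)\Big)^{1/2}. \tag{7}$$

**Trial $(a,i,\delta,m)$.** Here $\delta>0$. The trial ends at its first alarm and is *clean* if there is none.

1. Pull $a$ for $100m+h$ rounds. Let $\bar V$ be the average reward. For $t\le m$, let $H_t$ be the largest absolute value among the first $r_t=\lceil100\sqrt{tm}\rceil$ rewards.
2. Pull $i$ for $h^2$ rounds. Clip the rewards to $[-3h\delta,3h\delta]$ and let $\bar U$ be their average. Raise an alarm if $\bar U>\bar V-24\delta$.
3. For $t=1,\dots,m$, make the $t$th *probe*. Set
$$b_t=(h+t-1)\delta,\qquad q_t=\min\{H_t+\delta/t,\ b_t\},\qquad w_t=\lceil q_t/b_t\rceil_N .$$
Pull $a$ once and raise an alarm if $|Y|>q_t$. Then play the split $w_t$ once and raise an alarm if $|Y|>2w_tb_t$.

The policy begins with a pilot. It estimates each mean by the median $\hat\mu_i$ of $L$ averages of $h$ pulls. It takes a maximizer of $\hat\mu_i$ as the pivot and sets

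$$g_i=\max_k\hat\mu_k-\hat\mu_i,\qquad \delta_i=g_i/100,\qquad A=\{i:g_i\le\max_kg_k/\log h\}.$$

It then runs levels $j=0,\dots,J$. Level $j$ uses $m=2^j$ and has three parts.

- **Audit.** For each $i\notin A$, repeat the trial $(a,i,\delta_i,m)$. The arm *passes* as soon as clean trials outnumber the others. If it has not passed after $L$ trials, add it to $A$ permanently.
- **Ramp.** For each $i\in A\setminus\{a\}$, start at $w=\lceil1/m\rceil_N$ and run $L$ comparisons $(a,i,w,m)$. If most vote stop, drop $i$ for this level. Otherwise $i$ *qualifies* if $w=1$, and if $w<1$ the step is repeated at $\min\{1,2w\}$.
- **Update.** Estimate the mean of $a$ and of each qualified arm by the median of $L$ averages of $m$ pulls. The largest estimate gives the new pivot.

After the last level the policy plays the pivot. It halts whenever $T$ rounds have been used. Note that the pivot always lies in $A$.

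Three standard facts are used repeatedly. First, independent centered variables satisfy $\mathbb E|\sum Z_k|^p\le2\sum\mathbb E|Z_k|^p$ (von Bahr and Esseen, 1965). So the average of at least $m$ rewards of one allocation satisfies

$$\mathbb E|\bar Y-\mathbb EY|\le4\varepsilon_m. \tag{8}$$

Second, $\|\cdot\|_2\le\|\cdot\|_p$ and Jensen's inequality give, for $m$ rewards of fixed allocations,

$$\mathbb E\max_k|Y_k|\le\mathbb E\Big(\sum_kY_k^2\Big)^{1/2}\le\sigma m^{1/p}=m\varepsilon_m. \tag{9}$$

Third, if $L$ independent events each have probability at most $1/4$, Hoeffding's inequality gives

$$\Pr\{\text{most of them occur}\}\le e^{-L/8}\le T^{-4}. \tag{10}$$

In particular, a median of $L$ averages of $m$ pulls is within $16\varepsilon_m$ of the mean except with probability $T^{-4}$.

### 3.1 A comparison at any share

The threshold in the first part of the next lemma does not depend on $w$. A very small share therefore gives the same protection against hidden jackpots as a whole pull.

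**Lemma 1** (Comparison). *Let $\nu\in\mathcal H_{p,u}$ and $w\in(0,1]$.*

*(i) If $\mu_i-\mu_a\ge2\varepsilon_m$, the vote is stop with probability at most $1/4$.*

*(ii) If $w(\mu_a-\mu_i)\ge1000\,\varepsilon_m$, the vote is stop with probability at least $3/4$.*

*Proof.* Let $S$ and $B$ be the left and right sides of (7).

(i) If $\Pr\{V^2+V'^2>0\}\le1/(16m)$, then $S=0$ with probability at least $15/16$, and we are done. Otherwise, by continuity there is $\tau>0$ for which

$$\zeta=\min\{1,(V^2+V'^2)/\tau^2\}$$

has mean $1/(16m)$. If $B<\tau$, the last $100m$ copies of $\zeta$ sum to less than one. Since $e^{-\zeta}\le1-(1-e^{-1})\zeta$,

$$\Pr\{B<\tau\}\le\exp\{1-(1-e^{-1})100/16\}<1/16.$$

Let $\psi$ clip to $[-\tau,\tau]$, and put $\tilde S=\sum_{k\le m}\{\psi(V_k)-\psi(V_k')\}$. Then

$$\Pr\{\tilde S\ne S\}\le m\mathbb E\zeta=1/16,\qquad \operatorname{Var}\tilde S\le2m\tau^2\mathbb E\zeta=\tau^2/8.$$

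The mean of $\tilde S$ depends only on the marginal laws of $V$ and $V'$, so we may compute it from a single reward vector. Put $Z=X_i-X_a$. Since $\psi$ is nondecreasing and 1-Lipschitz,

$$\psi(X_a+wZ)-\psi(X_a)=w\theta Z$$

for some random $\theta\in[0,1]$. We can take $\theta=1$ unless one of the two arguments is clipped, which has probability at most $2\mathbb E\zeta\le1/m$. Hölder's inequality gives

$$\mathbb E[\theta Z]\ge\mu_i-\mu_a-2\sigma m^{-\gamma}\ge0.$$

Thus $\mathbb E\tilde S\le0$, and $\Pr\{\tilde S>\tau\}\le1/8$ by Chebyshev's inequality. Altogether, $\Pr\{S>B\}\le1/16+1/16+1/8$.

(ii) Here $\mathbb ES\ge1000m\varepsilon_m$, so $S\le B$ implies $|S-\mathbb ES|+B\ge1000m\varepsilon_m$. By (8) and (9), the left side has mean at most $208m\varepsilon_m$. Apply Markov's inequality. □

### 3.2 Harmonic probes

**Lemma 2** (Trial). *Let $\nu\in\mathcal H_{p,u}$, $m=2^j$ and $\delta>0$. Let $\Omega$ be the total share given to arm $i$ during a trial.*

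*(i) If $\mu_i-\mu_a\ge102\,\varepsilon_m$, the trial is clean with probability at most $1/9$.*

*(ii) In all cases, $|\mu_a-\mu_i|\,\mathbb E\Omega\le C\sigma\{h^2+hm^{1/p}+m/N\}$.*

*(iii) Suppose $a$ is optimal and $\Delta_i/200\le\delta\le\Delta_i/50$. Then*

$$\Delta_i\,\mathbb E\Omega\le C\Big\{\sum_{k=0}^jM(2^k)+\Delta_i(h^2+m/N)\Big\}.$$

*If also $h\ge h_0(\nu)$, the trial is clean with probability at least $8/9$.*

*Proof.* For $l\in\{a,i\}$ put

$$s_t(l)=\sum_{k\le t}\Pr\{|X_l|>3b_k\}.$$

Condition on steps 1 and 2, and let $\alpha=\Pr\{|X_a|>q_t\}$. The first half of probe $t$ raises an alarm with probability $\alpha\ge\Pr\{|X_a|>3b_t\}$. Since $0<q_t\le w_tb_t$, the second half raises one whenever $|X_a|\le q_t$ and $|X_i|>3b_t$. This has probability at least $\Pr\{|X_i|>3b_t\}-\alpha$. The rounds are independent, so

$$\Pr\{\text{probes }1,\dots,t\text{ are silent}\}\le e^{-s_t(l)},\qquad l\in\{a,i\}. \tag{11}$$

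The thresholds $3b_k$ start at $3h\delta$ and have spacing $3\delta$. Also $\Pr\{|X_l|>3b_t\}\le s_t(l)/t$. Integrating the tail up to $3b_t$ and using Hölder's inequality beyond it gives

$$\mathbb E(|X_l|-3h\delta)_+\le3\delta\,s_t(l)+\sigma\{s_t(l)/t\}^\gamma. \tag{12}$$

Finally, $b_t\ge t\delta$ gives

$$w_t\le v_t+t^{-2}+1/N,\qquad v_t=\min\{1,H_t/(t\delta)\}. \tag{13}$$

(i) If $s_m(i)\ge3$, use (11). Otherwise (12) yields $\mu_i<\mathbb E\bar U+9\delta+2\varepsilon_m$. We have $\operatorname{Var}\bar U\le9\delta^2$. By Chebyshev's inequality and (8), each of the inequalities

$$|\bar U-\mathbb E\bar U|\le15\delta,\qquad \bar V\le\mu_a+100\varepsilon_m$$

fails with probability at most $1/25$. When both hold, $\bar U>\mu_i-24\delta-2\varepsilon_m\ge\bar V-24\delta$, so step 2 raises an alarm.

(ii) Step 2, the first probe, and the last two terms of (13) contribute at most $C\sigma(h^2+m/N)$. Let $t\ge2$. By (11) and (12), the conditional probability of reaching probe $t$, multiplied by $|\mu_l|$, is at most

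$$\sup_{s\ge0}e^{-s}\big\{3h\delta+3\delta s+s^\gamma\varepsilon_{t-1}\big\}\le6h\delta+\varepsilon_{t-1}.$$

So the term $v_t$ contributes at most $12h\,\mathbb EH_t/t+2\varepsilon_{t-1}$. By (9), $\mathbb EH_t\le101\sigma(tm)^{1/(2p)}$. The sum over $t\le m$ is at most $C\sigma hm^{1/p}$.

(iii) By (13),

$$\Delta_i\mathbb E\Omega\le\Delta_i(h^2+2+m/N)+200\sum_{t\le m}M(r_t)/t.$$

Group the indices by $2^{k-1}<t\le2^k$. In each group, $\sum1/t\le1$ and $r_t\le100\cdot2^{\lceil(j+k)/2\rceil}$. Subadditivity bounds the last sum by $200\sum_{k\le j}M(2^k)$.

It remains to bound the probability of an alarm. The following limits are as $h\to\infty$, uniformly in $m$ and in the permitted $\delta$. We have $\mathbb E\bar U\to\mu_i$, and $\bar V\to\mu_a$ in probability by (8). Since $\mu_a-\mu_i\ge50\delta$, step 2 raises an alarm with probability at most $1/25+o(1)$.

An alarm at probe $t$ requires a draw with $|X_a|>H_t$, $|X_a|>b_t$ or $|X_i|>b_t$. By exchangeability, draws of the first kind have total probability at most $2\sum_{t\le m}1/r_t\le1/25$. The others have total probability at most $3\sum_{k\ge h}u(k\delta)^{-p}=o(1)$. The claim follows because $2/25<1/9$. □

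An audit is a random walk that stops at $+1$. If trials are clean with probability at most $1/9$, the walk reaches $+1$ with probability at most $1/8$. If they are clean with probability at least $8/9$, the audit uses at most $9/7$ trials on average and, by (10), fails with probability at most $T^{-4}$.

## 4 Worst-Case Regret

The pilot may be badly wrong in the worst case. An excluded optimal arm must then pass a fresh audit at every level, and the chance of doing so decays geometrically.

**Theorem 3** (Parameter-free worst-case bound). *For all $T\ge K\ge2$, $N\in\{1,2,\dots,\infty\}$, $n\in[1,T/K]$, $p\in(1,2]$ and $u>0$,* SplitProbe *satisfies*

$$\sup_{\nu\in\mathcal H_{p,u}}R_T(\nu)\le Cu^{1/p}\Big\{Tn^{-\gamma}+Kn^{1/p}\log^2T+\frac{Kn\log T}{N}\Big\}. \tag{14}$$

*Proof.* Every round has nonnegative regret. We may therefore let all levels finish, even after time $T$, and charge $T$ further rounds to the final pivot.

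Let $G$ be the event that every median in an update is within $16\varepsilon_m$ of its mean, and that every ramp majority covered by Lemma 1 takes its likely value. There are at most $K(J+1)(J+2)\le T^3$ such decisions. By (10), $\Pr(G^c)\le1/T$. The first $T$ rounds thus contribute at most $2\sigma$ on $G^c$.

*The pivot.* Let $a_j$ be the pivot at the start of level $j$, and let $a_{J+1}$ be the final one. Let $D_j=\min_{i\in A}\Delta_i$ after the audits of level $j$. Since $A$ only grows and contains the pivot, $\Delta_{a_l}\ge D_j$ for $l\le j$.

Fix an optimal arm and $k\le j$. If $D_j\ge102\varepsilon_{2^k}$, that arm passed its audits at all levels $l=k,\dots,j$, each time against a pivot with gap at least $102\varepsilon_{2^l}$. Lemma 2(i) and successive conditioning give

$$\Pr\{D_j\ge102\varepsilon_{2^k}\}\le8^{-(j-k+1)}.$$

Since $D_j\le2\sigma<102\varepsilon_1$ and $2^\gamma\le\sqrt2$,

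$$\mathbb ED_j\le102\,\varepsilon_{2^j}\sum_{l\ge0}(\sqrt2/8)^l\le C\varepsilon_{2^j}.$$

On $G$, a dropped arm has $\mu_i<\mu_{a_j}+2\varepsilon_{2^j}$, and the update loses at most $32\varepsilon_{2^j}$. Hence $\Delta_{a_{j+1}}\le D_j+34\varepsilon_{2^j}$. Together with $\Delta_{a_0}\le2\sigma$, this proves

$$\mathbb E[\mathbf 1_G\Delta_{a_j}]\le C\varepsilon_{2^j},\qquad0\le j\le J+1. \tag{15}$$

*One level.* The split $w$ has regret $\Delta_a+w(\mu_a-\mu_i)$. Level $j$ lasts at most $CKL^2m$ rounds, because a ramp visits at most $j+1\le L$ shares and $h^2\le CL$. By (15), the terms $\Delta_a$ contribute at most $C\sigma KL^2m^{1/p}$.

Now consider the terms $w(\mu_a-\mu_i)$. The audits use at most $KL$ trials, each bounded by Lemma 2(ii). The first shares of the ramps occupy at most $CKLm$ rounds, each contributing at most $2\sigma(1/m+1/N)$. A later share is played only after the majority declined to stop at a share at least half as large. On $G$, Lemma 1(ii) then gives $w(\mu_a-\mu_i)\le2000\varepsilon_m$. The same bound holds for pulls of qualified arms.

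The expected regret of level $j$ on $G$ is therefore at most

$$C\sigma K\{L^2m^{1/p}+Lm/N\}.$$

These bounds sum geometrically over $m\le n$. The pilot costs at most $2\sigma KLh$. By (15), the final pivot costs at most $C\sigma Tn^{-\gamma}$. Adding these terms proves (14). □

## 5 Fixed Instances and the Sharp Frontier

On a fixed instance, the pilot eventually identifies the optimal arms. Only the pilot and the audits then cause regret.

**Theorem 4** (Fixed-instance regret). *Let $\nu$ have finite $p$th moments for some $p>1$. There is $T_0(\nu)$ such that, for all $T\ge T_0(\nu)$, all $N$, and all $n\in[1,T/K]$,* SplitProbe *satisfies*

$$R_T(\nu)\le C\sum_{i:\Delta_i>0}\Big\{\Psi(n)+\frac{\Delta_in}{N}+\Delta_i\log^{3/2}T\Big\}. \tag{16}$$

*Proof.* We may assume that $p\le2$ and that some arm is suboptimal. Except with probability $KT^{-4}$, the pilot gives $|g_i-\Delta_i|\le32\varepsilon_h$ for every $i$. As $T\to\infty$, we have $\log h\to\infty$ and $\varepsilon_h\log h\to0$. For large $T$, the set $A$ is then exactly the set of optimal arms, and every other arm has $\Delta_i/200\le\delta_i\le\Delta_i/50$.

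Until an audit fails, the pivot is optimal and Lemma 2(iii) applies to every trial. So the pilot errs or some audit fails with probability at most $K(J+2)T^{-4}\le1/T$. This event contributes at most $\max_i\Delta_i$.

Otherwise the ramps, the updates and the final rounds use only optimal arms. The pilot costs $Lh\sum_i\Delta_i$. By Wald's identity and Lemma 2(iii), the audits of arm $i$ cost at most

$$C\sum_{j=0}^J\Big\{\sum_{k=0}^jM(2^k)+\Delta_i\big(h^2+2^j/N\big)\Big\}.$$

The double sum equals $\Psi(n)$. Both $Lh$ and $(J+1)h^2$ are at most $C\log^{3/2}T$. □

The converse holds even for a policy that knows $p$ and is tailored to $\nu$. Its first part is the argument of Hadiji and Stoltz (2023) and Genalti and Metelli (2025b), with $N$ added. For the second part we place one alternative at every dyadic jackpot frequency and show that their costs add up.

**Theorem 5** (Lower tradeoff). *Fix $p\in(1,2]$. Let a policy satisfy* (4) *with $\Phi_p(T)=o(T)$, and put $n=(T/\Phi_p(T))^{1/\gamma}$. For every $\nu$ with finite $p$th moments and all large $T$,*

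$$R_T(\nu)\ge c_p\,\frac nN\sum_i\Delta_i. \tag{17}$$

*If $\nu$ is $\kappa$-regular, then also*

$$R_T(\nu)\ge c_{p,\kappa}\,(K-1)\,\Psi(n). \tag{18}$$

*The positive constants depend only on their subscripts.*

*Proof.* Fix a suboptimal arm $i$. Using auxiliary randomness, let $E$ be an event of probability $\beta$ with $\Pr(E\mid X)\le1/2$. Let $\nu'$ be the law of

$$X'=X+\frac{2\Delta_i}{\beta}\mathbf 1_E\,e_i .$$

Under $\nu'$, arm $i$ beats every other arm by at least $\Delta_i$. For $\beta\le\beta_0(\nu)$, all coordinates of $X'$ have $L^p$ norm at most $3\Delta_i\beta^{-\gamma}$.

Let $d(w)$ be the Kullback–Leibler divergence from the law of $\langle w,X\rangle$ to that of $\langle w,X'\rangle$. Since $\nu'\ge(1-\Pr(E\mid X))\,\nu$, we have $\mathrm{KL}(\nu,\nu')\le2\beta$. Therefore

$$d(w)\le2\beta\,\mathbf 1\{w_i>0\}. \tag{19}$$

For a $[0,1]$-valued function $F$ of the history, the chain rule and data processing give (Garivier et al., 2019)

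$$\sum_t\mathbb E_\nu d(W_t)\ge\mathbb E_\nu F\,\log\frac1{\mathbb E_{\nu'}F}-\log2 .$$

Take $F=T^{-1}\sum_t(1-W_{t,i})$. By (4), $\mathbb E_\nu F\ge1/2$ for large $T$, while $\mathbb E_{\nu'}F\le3(\beta n)^{-\gamma}$. Hence, for every $\beta\le\beta_0(\nu)$,

$$\sum_t\mathbb E_\nu d(W_t)\ge\frac\gamma2\log\frac{\beta n}{12^{1/\gamma}}. \tag{20}$$

For (17), let $N$ be finite, let $E$ be independent of $X$, and take $\beta=e\,12^{1/\gamma}/n$. By (19), $d(w)\le2\beta Nw_i$. So (20) gives $\sum_t\mathbb E_\nu W_{t,i}\ge\gamma/(4\beta N)$. Multiply by $\Delta_i$ and sum over $i$.

*One frequency.* Now let $\nu$ be $\kappa$-regular, with optimal arm $*$. For $k\ge k_0(\nu)$ put

$$\lambda_k=\kappa M(2^k),\qquad\beta_k=\kappa2^{-k-2},\qquad z_k=\beta_k\lambda_k .$$

Let $[y_k,y_k+\lambda_k]$ be the interval in (6) for $m=2^k$. On it define the probability density

$$f(y)=\frac2{\lambda_k}\sin^2\frac{\pi(y-y_k)}{\lambda_k}.$$

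Then $\beta_kf\le\varphi/2$, so we may choose $\Pr(E\mid X)=\beta_kf(X_*)/\varphi(X_*)$. Write $d_{i,k}$ for the resulting divergence.

Suppose $w_*\ge1/2$. Put $s=2\Delta_iw_i/(\beta_kw_*)$ and $f_s=f(\cdot-s)$. The alternative observation is

$$w_*(X_*+s\mathbf 1_E)+\sum_{l\ne*}w_lX_l,$$

and the last sum is independent of $(X_*,E)$. The variable $X_*+s\mathbf 1_E$ has density

$$\varphi'=\varphi-\beta_kf+\beta_kf_s\ge\beta_k(f+f_s).$$

By data processing and the chi-square bound on relative entropy,

$$d_{i,k}(w)\le\int\frac{(\varphi-\varphi')^2}{\varphi'}\le\beta_k\int\frac{(f-f_s)^2}{f+f_s}\le2\beta_k\int\big(\sqrt f-\sqrt{f_s}\big)^2\le\frac{2\pi^2\beta_ks^2}{\lambda_k^2}. \tag{21}$$

The last step uses that the derivative of $\sqrt f$ has $L^2$ norm $\pi/\lambda_k$. Together with (19), this gives

$$\lambda_kd_{i,k}(w)\le32\pi^2\min\big\{z_k,\ (\Delta_iw_i)^2/z_k\big\}. \tag{22}$$

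*Adding the frequencies.* We first show that $z_k$ decays geometrically. Let $m=2^k$, and let $Z_1,Z_2$ be independent maxima of $m$ copies of $|X_*|$. At least half of the interval in (6) lies outside $(-\lambda_k/4,\lambda_k/4)$, and that part has mass at least $\kappa/(2m)$. Thus $\Pr\{Z_1\ge\lambda_k/4\}\ge1-e^{-\kappa/2}\ge\kappa/4$, and

$$M(2m)=2M(m)-\mathbb E\min\{Z_1,Z_2\}\le(2-\kappa^3/64)M(m).$$

So $z_{k+1}\le(1-\kappa^3/128)z_k$.

Splitting at $z_k=\Delta_iw_i$ bounds the sum of (22) over $k$ by two geometric series, with total at most $C_\kappa\Delta_iw_i$. This covers $w_*\ge1/2$. If $w_*<1/2$, then $\langle w,\Delta\rangle\ge\min_{i\ne*}\Delta_i/2$, while (19) gives $\lambda_kd_{i,k}(w)\le2z_k$. Enlarge $k_0$ so that $2K\sum_{k\ge k_0}z_k\le\min_{i\ne*}\Delta_i/2$. Then every allocation satisfies

$$\sum_{i\ne*}\sum_{k\ge k_0}\lambda_kd_{i,k}(w)\le C_\kappa\langle w,\Delta\rangle. \tag{23}$$

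Put $w=W_t$, sum over $t$, and take expectations under $\nu$. Each divergence is nonnegative and obeys (20). With $k_1=\lceil3+\log_2(12^{1/\gamma}/\kappa)\rceil$, we obtain

$$C_\kappa R_T(\nu)\ge\frac{\kappa\gamma\log2}2(K-1)\sum_{k\ge k_0}(J-k_1-k+1)_+M(2^k).$$

The last sum is $\Psi(2^{-k_1}n)-O_\nu(\log n)$. By (5), it is at least $4^{-k_1}\Psi(n)/2$ for large $T$. This proves (18). □

The alternatives above make two arms dependent. This is unnecessary when the best arm is Gaussian with variance $\tau^2$. For $E$ independent of $X$, the chi-square bound and (19) give

$$d(w)\le2\min\{\beta,\ \beta^2(e^{s^2/\tau^2}-1)\}\le\frac{2\beta s^2}{\tau^2\log(1/\beta)},$$

which replaces (21) because $\lambda_k^2\asymp\tau^2\log(1/\beta_k)$.

**Corollary 6** (Sharp frontier). *Fix $K$ and $\rho\in(0,1)$. Let $n=(T/K)^\rho$, and suppose $NT\ge Kn^{3/2}\log T$ for large $T$. Then* SplitProbe *has $\Phi_p(T)=O(Tn^{-\gamma})$ for all $p\in(1,2]$ at once. On every regular instance with a finite moment of order above one,*

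$$R_T(\nu)=\Theta\big(\Psi(n)+n/N\big).$$

*Any policy with $\Phi_p(T)=O(Tn^{-\gamma})$ for a single $p$ has regret of at least this order on every regular instance with finite $p$th moments.*

*Proof.* The second term of (14) equals the first times $(Kn/T)\log^2T=o(1)$. The third is at most $Tn^{-1/2}\le Tn^{-\gamma}$. By (5), the last term of (16) is $o(\Psi(n))$. Theorem 5 gives the converse, since by (5) a constant factor in $n$ changes $\Psi(n)$ by at most a constant factor. □

The condition on $N$ is necessary up to its logarithm. At $p=2$, the regret $n/N$ forced by (17) cannot exceed the worst-case bound $Tn^{-1/2}$.

For $\rho<2/3$ the condition holds with $N=1$. By (9), $\Psi(n)=O(n^{1/p})$ on every instance with finite $p$th moments. The usual bandit therefore has $\Phi_p(T)=O(T^{1-\rho\gamma})$ together with regret $O(T^\rho)$ on every instance, without a slowly varying factor.

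For $N=\infty$ the same worst case is compatible with fixed-instance regret $O(T^{\rho/p})$. Pareto laws with index decreasing to $p$ show that this exponent is sharp. The frontier also extends to the minimax point.

**Corollary 7** (Minimax endpoint). *Take $n=T/K$. If $N\ge\sqrt{T/K}$, then for all $p\in(1,2]$ and $u>0$,*

$$\sup_{\nu\in\mathcal H_{p,u}}R_T(\nu)\le Cu^{1/p}K^\gamma T^{1/p}\log^2T. \tag{24}$$

*If $N\ge T$, the same policy has $R_T(\nu)=O(\Psi(T)+\log^{3/2}T)$ on every instance with a finite moment of order above one. For every $N$, even a policy that knows $p$ and $u$ has worst-case regret at least $u^{1/p}K^\gamma T^{1/p}/16$.*

*Proof.* The upper bounds follow from Theorems 3 and 4 and from $\sqrt{KT}\le K^\gamma T^{1/p}$.

For the lower bound, let $\chi$ be Bernoulli with mean $K/T$, let $\xi$ be an independent standard Gaussian, and put $b=(\sigma/2)(T/K)^{1/p}$. Let $\nu_0$ be the law of $b\chi\xi\mathbf 1$, and let $\nu_i$ be the law of $b\chi(\xi\mathbf 1+e_i/2)$. All lie in $\mathcal H_{p,u}$.

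Under $\nu_0$, some arm $i$ has expected average share at most $1/K$. One round contributes $KW_{t,i}^2/(8T)$ to the divergence between the histories under $\nu_0$ and $\nu_i$, so the total is at most $1/8$. By Pinsker's inequality, the expected average share of $i$ under $\nu_i$ is at most $3/4$. Every other arm then has gap $bK/(2T)$. The regret is at least $bK/8$. □

Table 2: Order of the fixed-instance regret at $N=\infty$ and $n=T/K$, on regular instances. One policy attains every row together with (24). The other arms need only a finite moment of order above one.

| Best arm | $M(m)$ | Regret | Sharp up to |
|---|---|---|---|
| bounded | $1$ | $\log^2T$ | constants |
| Gaussian | $\sqrt{\log m}$ | $\log^{5/2}T$ | constants |
| exponential | $\log m$ | $\log^3T$ | constants |
| Pareto or Student, index $\alpha>1$ | $m^{1/\alpha}$ | $T^{1/\alpha}$ | logarithms |

In the first three rows no polynomial tradeoff is left. Any bound $\Phi_p(T)\le T^{1-c}$ with $c>0$ makes $\log n$ at least a constant times $\log T$ in Theorem 5, which already forces the listed rate. In the last row the tradeoff persists, with regret of order $n^{1/\alpha}$. Outliers of the best arm conceal the jackpots of a small holding, so the probes must be larger.

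## 6 Related Work and Discussion

**Known parameters.** The benchmark rates are due to Bubeck et al. (2013) and Wei and Srivastava (2021). For $N=\infty$, our model is a linear bandit on the simplex with parameter noise (Lattimore and Szepesvári, 2020). Zhao et al. (2025) treat heavy-tailed linear bandits with known moment parameters. Exploring a convex action set through small perturbations is an established technique, as in Abernethy et al. (2008).

**Parameter-free methods with assumptions.** With whole pulls, near-optimal rates are available under a tail-sign condition (Huang et al., 2022; Genalti et al., 2024) or symmetry (Tamás et al., 2024). Do and Nguyen (2026) characterize such adaptation through visibility conditions on the optimal law. Adaptation is also easier when feedback is complete, as Zhao (2026) emphasizes for bilateral trade. Here the laws are unrestricted and each round reveals one number.

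**Unrestricted adaptation.** The closest results are the frontiers for $N=1$ of Dewasurendra (2026), attained by ForceMoM, and of Genalti and Metelli (2026), attained by AdaR-ETC. Our pilot and updates use their median-of-means leader on dedicated samples. For bounded rewards of unknown range, Hadiji and Stoltz (2023) show that a $\sqrt T$ worst case forces $\sqrt T$ regret on fixed instances. The first row of Table 2 shows how much that conclusion depends on whole pulls.

Guessing an answer and then verifying it appears in Karnin (2016). Recovering a mean from threshold crossings is familiar from one-bit estimation (Lau and Scarlett, 2025). The new ingredients here are the share-independent comparison, the record-calibrated probes, and the additivity across frequencies in (23).

**Scope.** Theorem 4 is asymptotic, and $T_0(\nu)$ can be very large. The policy knows the horizon. Doubling removes this requirement at constant cost in the polynomial rates, but adds a logarithm in the first three rows of Table 2. We do not know whether the factor $\log^2T$ in (24) is needed, or what the exact rate is on irregular instances. The lower bound uses dependent alternatives except in the Gaussian case, so a learner that knows the arms to be independent may sometimes do better. Finally, the model requires a divided stake to earn the corresponding combination of one reward vector. Choosing an arm at random does not have this property.

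## 7 Conclusion

The cost of unknown moments has two sources. One is the smallest stake that can be placed on a doubtful arm, and it accounts for the known frontier. The other is the noise of the best arm, measured by its expected sample maxima. Dividing the stake removes the first. A single policy is then near-minimax for every moment order and scale, while its fixed-instance regret is polylogarithmic whenever the best arm is light-tailed.
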